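# Linear Convergence of a Prior Information Aided Network at the Minimum Pilot Length

Claude

*Autonomous unpublished manuscript*

***Abstract*— In grant-free access, a first decoding round reveals $M_r$ of the $M_s$ nonzero positions of a channel vector of length $M$. The network M-PIAN of Bai *et al.* uses these positions with one weight matrix, shared by all layers, and one scalar threshold per layer. Its convergence analysis rests on mutual coherence and needs a pilot length $l_p$ of order at least $\min\{M,M_s^2\}$. In the real-valued model with $M_r\ge4$, we prove that for almost every pilot matrix with $\max\{20,2M_s-M_r\}\le l_p<M$, the same network has parameters under which it converges linearly and stably, uniformly over all bounded channels and known positions. No receiver can do so with $l_p<2M_s-M_r$. This is an existence result: its constants depend on the pilot matrix and are not estimated, and its thresholds are summable. If the thresholds must stay bounded away from zero, we show that for $M_s\ge2$ and small noise the best pilot length has order $M_s\log(eM/M_u)/\log(eM_s/M_u)$, where $M_u=M_s-M_r\ge1$. Gaussian pilots attain this order with an explicit rate.**

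***Index Terms*— Deep unfolding, compressive sensing, partially known support, grant-free access.**

## I. Introduction

In grant-free access, a base station estimates a sparse channel vector from superimposed pilots. Since the packets are short, the pilot length limits the number of users that can be served. Bai *et al.* [1] observe that users who pass the redundancy check in a first round reveal part of the support. Their Model-driven Prior Information Aided Network (M-PIAN) is a version of learned iterative soft thresholding (LISTA) [2] that leaves these positions unthresholded. Their main theorem asserts linear convergence under a coherence condition.

Coherence is the usual hypothesis for such networks. In [3], Chen *et al.* use it to prove linear convergence of LISTA with layer-dependent weights. Liu *et al.* reduce the parameters to one matrix, step sizes and thresholds [4]. Momentum improves the rate in the same sparsity range [5], and a coherence analysis with another kind of prior information appears in [6]. These conditions require a pilot length quadratic in the sparsity. In [7], Xin *et al.* ask whether learned weights can reach maximal sparsity, and show that they can improve restricted isometry constants. Xiao and Zhang prove linear convergence of soft thresholding with continuation under restricted eigenvalue conditions [8]. Colbrook *et al.* obtain it for a different network under a robust null space property [9].

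For a partially known support, Vaswani and Lu introduce modified-CS, which minimizes the $\ell_1$ norm outside the known set [10]. They also note that exhaustive search succeeds when every $2M_s-M_r$ columns are independent. Herzet *et al.* give the sharp coherence condition [11], and Chen and Li give a sharp restricted isometry condition [12]. Mansour and Saab characterize uniform recovery by a null space property and verify it for $O(M_s\log(eM/M_s))$ Gaussian measurements [13].

However, these guarantees for networks and convex programs stay well above $2M_s-M_r$. In this paper, we close the gap without changing the network. Our contributions, all for the real-valued model, are the following.

1) For $M_r\ge4$ and almost every pilot matrix with $\max\{20,2M_s-M_r\}\le l_p<M$, we construct one weight matrix and a threshold sequence with which M-PIAN converges linearly and stably. The required length does not grow with $M$. To our knowledge, no such guarantee was known for a soft-thresholding network with a shared weight matrix.
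2) We prove a lower bound on the pilot length for every pilot matrix, weight matrix and non-summable threshold sequence. It also applies to modified-CS, and it grows with $M$.
3) We match this lower bound up to a constant factor, with explicit parameters and an explicit rate.

Several tools are borrowed. Our density argument adapts the duality proof of Cybenko [14], and the use of a few state variables as registers is familiar from narrow networks [15]. The lower bound uses the packing method of Foucart *et al.* [16]. The explicit rate follows the strategy of [8].

Section II describes the model, Section III designs the parameters, Section IV states the theorems, and Section V concludes. Proofs are given in the appendices.

We write $x_{\mathcal S}$ for the vector that equals $x$ on $\mathcal S$ and zero elsewhere. The functions $\operatorname{sgn}$ and $\operatorname{clip}_\theta(x)=\max\{-\theta,\min\{\theta,x\}\}$ act entrywise. A vector is ternary if its entries lie in $\{0,\pm1\}$. The pseudoinverse of $P$ is $P^\dagger$, and $\Pi$ is the orthogonal projector onto $\ker P$. Logarithms are natural.

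## II. System Description

### A. System Model

As in the analysis of [1], we use the real-valued model

$$y=Ph^*+n_p,\qquad P\in\mathbb R^{l_p\times M}. \tag{1}$$

Throughout, $M_u=M_s-M_r\ge1$ and $2M_s-M_r=M_r+2M_u\le M$.

*Definition 1 (Admissible Pair):* A channel $h^*$ and a known set $\mathcal R$ are admissible if $|\mathcal R|=M_r$ and $h^*$ has at most $M_u$ nonzero entries outside $\mathcal R$.

Entries on $\mathcal R$ may vanish, so wrongly reported users are allowed.

### B. M-PIAN and Its Coherence Guarantee

*Definition 2 (M-PIAN [1]):* Given $W\in\mathbb R^{M\times l_p}$ and thresholds $\theta^t\ge0$, set $h^0=0$ and

$$h^{t+1}=\eta^{\mathcal R}_{\theta^t}\big(h^t+W(y-Ph^t)\big),\qquad \eta^{\mathcal R}_\theta(x)=x-\operatorname{clip}_\theta(x)_{\mathcal R^c}. \tag{2}$$

We seek parameters, independent of $h^*$, $\mathcal R$ and $n_p$, such that

$$\|h^t-h^*\|_2\le C\omega e^{-\alpha t}+\beta\sigma \tag{3}$$

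for all $t\ge0$, all admissible pairs with $\|h^*\|_\infty\le\omega$, and all $\|n_p\|_2\le\sigma$.

Let $WP$ have unit diagonal and largest off-diagonal magnitude $\mu$. Theorem 2 of [1] asserts a bound of this form, with no false positives, when $M_s<\max\{1+1/\mu,(1+1/\mu)/2+M_r\}$. Its thresholds are at least a fixed multiple of $\sigma$, and its rate is positive only if $\mu(M_s-1)<1$. Since $(\operatorname{tr}WP)^2\le l_p\|WP\|_F^2$, this forces $l_p\ge\frac12\min\{M,(M_s-1)^2\}$.

That statement needs a correction, because equations (35) and (37) of [1] omit the coupling between known and unknown positions. For example, let the columns of $P$ be the $M\ge3$ unit vertices of a regular simplex, and let $W=P^T$, so that $\mu=1/(M-1)$. The condition holds for $M_s=M-1$ and $M_r=M-2$, yet $(1,\dots,1,2,0)^T$ and $-(1,\dots,1,0,2)^T$ give the same $y$. Restoring the omitted terms leads to the condition $2M_s-M_r<1+1/\mu$ of [11].

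## III. Design of the Weight Matrix and the Thresholds

### A. Layers With Zero Threshold

Write $e=h-h^*$ and $E=I-WP$, and define

$$\mathcal T_\theta(e)=e-\psi,\qquad \psi=\operatorname{clip}_\theta(h^*+e)_{\mathcal R^c}.$$

Then (2) reads

$$e^{t+1}=\mathcal T_{\theta^t}(Ee^t+Wn_p). \tag{4}$$

If $P$ has full row rank, every $E$ that fixes $\ker P$ pointwise is obtained from $W=(I-E)P^\dagger$. Without noise, $j-1$ zero thresholds followed by $\theta$ apply $\mathcal T_\theta\circ E^j$. The thresholds can therefore select any positive power of $E$.

### B. Registers and Programs

Choose a frame of 20 orthonormal vectors in the row space of $P$:

$$u_1,\dots,u_8,\qquad k,k'_1,\dots,k'_5,\qquad a_7,b_7,k_7,\qquad a_8,b_8,k_8.$$

For a small *tilt* $\zeta>0$, put $k_l=k+\zeta k'_l$ for $l\le5$, and $k_6=k$. The *registers* are

$$\mathcal V_l=\operatorname{span}(u_l,k_l)\quad(1\le l\le6),\qquad \mathcal V_l=\operatorname{span}(u_l,a_l,b_l,k_l)\quad(l=7,8).$$

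Let $\mathcal V_0$ be the orthogonal complement of the frame in the row space. Then $\mathbb R^M=\ker P\oplus\mathcal V_0\oplus\dots\oplus\mathcal V_8$. For $l=7,8$, put

$$N_l=a_lu_l^T+k_lb_l^T,\qquad N'_l=b_lu_l^T+k_la_l^T.$$

*Definition 3 (Program):* A program is a finite sequence of maps applied to $e$. Each is a threshold $\mathcal T_\theta$ or one of the following linear maps.

1) A *shear*: $I+xk_lu_l^T$ with $l\le6$, or $I+xN_l$ or $I+xN_l'$ with $l=7,8$, where $x\in\mathbb R$.
2) The *flip*, which is $-I$ on $\mathcal V_6$ and the identity on the other summands.
3) An *eraser*, which is zero on $\mathcal V_6$, or on $\mathcal V_1,\dots,\mathcal V_6$, or on the whole row space, and the identity on the other summands. The last eraser is $\Pi$.

The *cost* of a program is the sum of its thresholds.

Each of these linear maps $\Phi$ satisfies $\Pi\Phi=\Pi$. Summing over the thresholds of a program gives

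$$\Pi e_{\rm out}=\Pi e_{\rm in}-\Pi\sum\psi. \tag{5}$$

### C. Planned Overshoot

The construction has three parts. First, the powers of a single matrix $E$ can approximate all linear maps of a given program. Second, a program of negligible cost can inspect the current estimate and add an offset in $\operatorname{span}(k_7,k_8)$ that depends on it. This offset chooses the signs seen by the next threshold, and thus steers $\Pi e$ through (5).

Third, a large channel entry keeps its sign under any such offset, so its shrinkage cannot be prevented. The network instead holds the estimate beyond the true value by the shrinkage that is still to come. This is possible because the thresholds have a finite sum.

## IV. Theoretical Analysis

We begin with the limits that any guarantee must respect. Define

$$l^\circ=M_s\,\frac{\log(eM/M_u)}{\log(eM_s/M_u)}.$$

*Theorem 1 (Necessary Conditions):* Let $P$ be arbitrary.

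(a) If $l_p<2M_s-M_r$, no receiver recovers all admissible channels with $\|h^*\|_\infty\le\omega$ from $(Ph^*,\mathcal R)$.

(b) Let $M_s\ge2$ and $\sum_t\theta^t=\infty$. Suppose that for some $W$, without noise, $\limsup_t\|h^t-h^*\|_\infty<\omega$ for all admissible pairs with $\|h^*\|_\infty\le\omega$. Then $l_p\ge l^\circ/11$.

Part (a) is the standard identifiability bound. Part (b) covers the thresholds of [1] whenever $0<\beta\sigma<\omega$. Its proof gives the same bound for uniform recovery by modified-CS. Our main result shows that M-PIAN reaches the smaller bound (a).

*Theorem 2 (Convergence at the Minimum Pilot Length):* Let $M_r\ge4$ and

$$\max\{20,\ 2M_s-M_r\}\le l_p<M.$$

For Lebesgue-almost every $P\in\mathbb R^{l_p\times M}$, there are a matrix $W$, a period $T$, numbers $\vartheta^0,\dots,\vartheta^{T-1}\ge0$ and $\rho\in(0,1)$, and constants $C,\alpha,\beta>0$ such that M-PIAN with

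$$\theta^{nT+j}=\omega\rho^n\vartheta^j\qquad(n\ge0,\ 0\le j<T)$$

satisfies (3) for every $\omega>0$ and $\sigma\ge0$. All these objects depend only on $P$, $M_s$ and $M_r$.

The theorem holds for Gaussian pilots with probability one, and the network need not know the noise level. When $M_r\ge4$ and $2M_s-M_r\ge20$, the pilot length is exactly optimal. If fewer than four positions are known, the receiver can pad $\mathcal R$ with arbitrary indices, and the required length becomes $\max\{20,2M_u+4\}$.

The proof gives no useful estimate of $T$, $C$, $\alpha$ or $\beta$, and we do not claim that training finds these parameters. The iterates may also contain small false positives, whose size is bounded by (3). The next theorem gives explicit constants for longer pilots.

*Theorem 3 (Explicit Rate):* (a) Suppose that $\phi_-\|x\|_2^2\le\|Px\|_2^2\le\phi_+\|x\|_2^2$ for all $(M_s+2q)$-sparse $x$, where $\phi_->0$, $\kappa=\phi_+/\phi_-$, and $q\ge16\kappa M_u$ is an integer. Set

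$$W=\frac{P^T}{\phi_+},\qquad \theta^t=\frac{b_t}{\sqrt{\kappa M_u}},\qquad b_t=\max\Big\{\sqrt{M_s}\,\omega e^{-t/(7\kappa)},\ \frac{\sigma}{\sqrt{\phi_+}}\Big\}.$$

Then (3) holds with $C=5\sqrt{\kappa M_s}$, $\alpha=1/(7\kappa)$ and $\beta=5/\sqrt{\phi_-}$.

(b) There is an absolute constant $C_*$ with the following property. If $l_p\ge C_*l^\circ$ and $P$ has independent $\mathcal N(0,1/l_p)$ entries, then with probability at least $1-2e^{-l_p/2}$ the hypothesis of (a) holds with $\phi_+\ge1$ and

$$\kappa\le C_*\min\Big\{\frac{M_s}{M_u},\ \exp\Big(\frac{C_*M_s\log(eM/M_s)}{l_p}\Big)\Big\}.$$

These thresholds are bounded away from zero when $\sigma>0$. For such thresholds, $M_s\ge2$ and sufficiently small noise, Theorems 1(b) and 3 show that the best pilot length has order $l^\circ$. For fixed sparsity, $l^\circ$ grows like $\log M$, whereas the length in Theorem 2 stays constant.

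## V. Conclusion

For generic real pilots of length at least 20 and at least four known positions, M-PIAN can converge linearly and stably as soon as the channel is identifiable. One shared matrix suffices, provided that the thresholds are summable. A positive threshold floor raises the required length to order $l^\circ$, which is attained with an explicit rate. It remains open whether the minimum length can be reached with moderate depth and weights. Theorem 2 also does not cover structured matrices, such as the real block form of complex pilots.

## Appendix A: Proof of Theorem 1

(a) Take disjoint sets $\mathcal R,\mathcal U_1,\mathcal U_2$ of sizes $M_r,M_u,M_u$, and a small nonzero $v\in\ker P$ supported on their union. The admissible channels $v_{\mathcal R\cup\mathcal U_1}$ and $-v_{\mathcal U_2}$ are distinct and give the same measurement.

(b) We first show that

$$\|v_{\mathcal U}\|_1\le\|v_{\mathcal S^c}\|_1\quad\text{for all }v\in\ker W^T,\ \mathcal U\subseteq\mathcal S,\ |\mathcal U|=M_u,\ |\mathcal S|=M_s. \tag{6}$$

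Let $\mathcal R=\mathcal S\setminus\mathcal U$. Let $h^*$ be supported on $\mathcal S$, with $|h_i^*|=\omega$ and $h_i^*v_i\ge0$ there. We have $h^{t+1}-h^t=W(y-Ph^t)-\psi^t$, where $\psi^t$ vanishes on $\mathcal R$ and $\|\psi^t\|_\infty\le\theta^t$. For large $t$ and $i\in\mathcal U$, the entry $h_i^{t+1}$ has the sign of $h_i^*$, so $\psi_i^t=\theta^t\operatorname{sgn}h_i^*$. Hence

$$v^T(h^{t+1}-h^t)\le-\theta^t\big(\|v_{\mathcal U}\|_1-\|v_{\mathcal S^c}\|_1\big).$$

Since $h^t$ is bounded and $\sum\theta^t=\infty$, (6) follows.

By (6), $\ker W^T$ contains no nonzero $M_s$-sparse vector, so $l_p\ge M_s$. Put $d=\lfloor M_s/2\rfloor\ge M_s/3$. There are at least $(M/(4d))^{d/2}$ sets of size $d$ whose pairwise intersections have size less than $d/2$ [17, Lemma 10.12]. Let $x$ be the difference of two of their indicator vectors. Choose $\mathcal S\supseteq\operatorname{supp}x$ and $\mathcal U\subseteq\mathcal S$ with $\|x_{\mathcal U}\|_1\ge\min\{d,M_u\}\ge M_u/3$. For $v\in\ker W^T$, (6) gives

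$$\|x-v\|_1\ge\|x_{\mathcal U}\|_1-\|v_{\mathcal U}\|_1+\|v_{\mathcal S^c}\|_1\ge M_u/3.$$

The quotient $\ell_1^M/\ker W^T$ has dimension at most $l_p$. In it, the indicators are $M_u/3$-separated and have norm at most $M_s/2$. Comparing volumes gives $(M/(4d))^{d/2}\le(1+3M_s/M_u)^{l_p}$. Therefore $M_s\log(M/(2M_s))\le9l_p\log(eM_s/M_u)$, and

$$l^\circ=M_s+\frac{M_s\log(M/M_s)}{\log(eM_s/M_u)}\le(1+\log2)M_s+9l_p\le11l_p.$$

Uniform recovery by modified-CS implies (6) on $\ker P$, by comparing $v_{\mathcal S}$ with $-v_{\mathcal S^c}$. The same bound therefore applies to it. ∎

## Appendix B: Proof of Theorem 2

Draw a Gaussian $P$, and then draw the frame uniformly in its row space. The frame is then uniform in $\mathbb R^M$. Put

$$U=[u_1,\dots,u_5],\qquad K=[k_7,k_8],\qquad A=[a_7,k_7,a_8,k_8].$$

The following properties hold almost surely.

- **(G1)** $P$ has full row rank, and any $M_r+2M_u$ of its columns are independent.
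- **(G2)** The vector $k$ has no zero entry and is not the sum of a vector in $\ker P$ and an $M_s$-sparse vector. Any two rows of $K$, and any four rows of $A$, are independent.
- **(G3)** No nonzero homogeneous polynomial with integer coefficients vanishes at $u_6$, at $u_7$ or at $u_8$.
- **(G4)** There is $c_1\in(0,1)$ such that $\|U^Tx\|_2\ge3c_1\|x\|_2$ on every subspace $\operatorname{span}(\xi)+\{(At)_{\mathcal Z}:t\in\mathbb R^4\}$, where $|\mathcal R|=M_r$, $\mathcal Z\subseteq\mathcal R^c$, and $\xi$ is ternary and vanishes on $\mathcal R$.

In (G2), we use that the projections of $M_s$-sparse vectors onto the row space fill finitely many proper subspaces. For (G4), each of the finitely many subspaces has dimension at most five and vanishes on $\mathcal R$. Since $M_r\ge4$, it meets the range of $A$ only at zero. Given $A$, the frame $U$ is uniform in the orthogonal complement of that range, so $U^T$ is almost surely injective on the subspace.

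By Fubini's theorem, almost every $P$ admits such a frame. We fix both. The proof uses four lemmas.

*Lemma 1 (One Matrix Runs a Program):* Fix a tilt, a program, a bounded set of inputs $e$ and a tolerance. There are a matrix $E$ with bounded powers that fixes $\ker P$ pointwise, and finitely many thresholds, such that the noiseless layers (4) reproduce the output of the program within the tolerance, for all $h^*$ and $\mathcal R$.

*Proof:* The map $\mathcal T_\theta$ is 1-Lipschitz and moves $e$ by at most $\sqrt M\theta$, whatever $h^*$ and $\mathcal R$ are. It therefore suffices to approximate the identity and each linear map of the program by positive powers of $E$.

The matrices

$$O_L(\varphi)=\begin{pmatrix}\cos\varphi&-L^{-1}\sin\varphi\\ L\sin\varphi&\cos\varphi\end{pmatrix}$$

form a compact one-parameter group. Moreover, $O_L(\pi)=-I$, and $O_L(x/L)\to\left(\begin{smallmatrix}1&0\\x&1\end{smallmatrix}\right)$ as $L\to\infty$. For $l\le6$, let $O_L(\varphi_l)$ act on $\mathcal V_l$ in the basis $(u_l,k_l)$. For $l=7,8$, identify $(u_l,a_l,b_l,k_l)$ with the standard tensors of $\mathbb R^2\otimes\mathbb R^2$ indexed by $11,21,12,22$, and let $O_L(\varphi_l)\otimes O_L(\varphi'_l)$ act on $\mathcal V_l$. Extend these maps by the identity on $\ker P\oplus\mathcal V_0$. This defines an action of a ten-dimensional torus. For large $L$, it approximates the required shears, and it contains the flip.

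By Kronecker's theorem, some torus element has dense positive powers. Select the finitely many powers needed. Then perturb the element slightly to an element $E_0$ of finite order $q$.

For a large integer $\nu$, obtain $E$ by multiplying $E_0$ by $\exp(-\nu^{-1})$ on $\mathcal V_6$, by $\exp(-\nu^{-3})$ on $\mathcal V_1,\dots,\mathcal V_5$, and by $\exp(-\nu^{-5})$ on $\mathcal V_0,\mathcal V_7,\mathcal V_8$. As $\nu\to\infty$, each fixed power of $E$ tends to that of $E_0$, and in particular $E^q\to I$. The powers with exponents $q\nu^2$, $q\nu^4$ and $q\nu^6$ tend to the three erasers. The powers of $E$ are bounded. ∎

Next we describe what a program can observe. Fix $V,\epsilon_0>0$. Let $\Omega$ be the set of *observations* $o=(\mathcal R,h_{\mathcal R^c})$, where $h=h^*+v$ and

$$(h^*,\mathcal R)\text{ is admissible},\quad v\in\ker P,\quad\|v\|_2\le V,\quad\|h_{\mathcal R^c}\|_\infty\ge\epsilon_0.$$

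Here we allow entries $h_i^*=\pm\infty$, which makes $\Omega$ compact. Put $-o=(\mathcal R,-h_{\mathcal R^c})$ and

$$X=\Omega\times\{z\in\mathbb R^5:c_1\le\|z\|_2\le\sqrt M\},\qquad s_o(r)=\operatorname{sgn}(h+rk)_{\mathcal R^c}.$$

For a continuous, compactly supported function $\varphi$ on $\mathbb R^5$, define

$$I_{l,\varphi}(o,z,r)=\int\varphi(x)\,u_l^Ts_o(r+x^Tz)\,dx.$$

This function is odd in $(o,z,r)$. It is continuous by dominated convergence, since $z\ne0$. Let $\mathcal F$ be the linear space of all functions $f(o,z)=I_{6,\varphi}(o,z,0)$.

*Lemma 2 (Density):* For $l=7$ or $8$, finite sums of the functions $I_{l,\varphi}(o,z,f(o,z))$, with $f\in\mathcal F$, are uniformly dense in the odd continuous functions on $X$.

*Proof:* We first show that $z/\|z\|_2$ and the functions $f/\|z\|_2$ separate the points of $X$. If they agree at $(o,z)$ and $(o',z')$, then $z'=cz$ for some $c>0$, and

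$$u_6^Ts_{o'}(cr)=c\,u_6^Ts_o(r)\quad\text{for almost every }r. \tag{7}$$

The step function $s_o$ takes two linearly independent values $\xi_1,\xi_2$ on open intervals. Indeed, some entry of $h$ outside $\mathcal R$ is finite. If another is infinite, take $r\to\pm\infty$. Otherwise (G2) shows that the ratios $h_i/k_i$, $i\notin\mathcal R$, are not all equal. We then take one $r$ beyond all jumps and one between two jumps.

Let $\xi'_1,\xi'_2$ be corresponding values of $s_{o'}$ in (7). Then $(u^T\xi_1')(u^T\xi_2)=(u^T\xi_2')(u^T\xi_1)$ at $u=u_6$, and by (G3) this is a polynomial identity in $u$. Unique factorization makes $\xi_1'$ a multiple of $\xi_1$. The multiple is $c$ by (7), and both vectors are ternary, so $c=1$. Now (G3) and (7) give $s_o=s_{o'}$ almost everywhere. This function determines $\mathcal R$ and every $h_i$ outside $\mathcal R$, so $o=o'$.

Suppose that density fails. By the Hahn–Banach and Riesz theorems, a nonzero odd signed measure $\nu$ on $X$ annihilates all the stated functions. By rescaling $f$ and $\varphi$, these include

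$$\int\varphi(x)\,u_l^Ts_o\big(\Lambda(f+x^Tz)\big)\,dx\qquad(\Lambda\ne0).$$

Let $\Lambda\to\pm\infty$ and subtract the two limits. The infinite entries cancel. We obtain, for each $f\in\mathcal F$ and almost every $x$,

$$\int\operatorname{sgn}(f+x^Tz)\,g\,d\nu=0,\qquad g(o)=\sum_{i\notin\mathcal R,\ |h_i|<\infty}(u_l)_i\operatorname{sgn}k_i. \tag{8}$$

The function $g$ is even and Borel, and it never vanishes by (G3).

Given $f_1,\dots,f_n\in\mathcal F$, let $Y$ be the unit vector along $(z,f_1,\dots,f_n)$. By (8) and Fubini's theorem, $\int\operatorname{sgn}(b^TY)\,g\,d\nu=0$ for almost every $b$. Averaging over $b\sim\mathcal N(b_0,I)$ gives $\int\operatorname{erf}(b_0^TY/\sqrt2)\,g\,d\nu=0$ for every $b_0$.

All odd Taylor coefficients of $\operatorname{erf}$ are nonzero, so $g\nu$ annihilates all odd polynomials in $Y$. It annihilates the even ones by symmetry, and hence every continuous function of $Y$. As $f_1,\dots,f_n$ vary, these include all polynomials in the separating functions above. The Stone–Weierstrass theorem gives $g\nu=0$, a contradiction. ∎

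*Lemma 3 (Computing an Offset):* Let $\lambda=(\lambda_7,\lambda_8):\Omega\to\mathbb R^2$ be odd and continuous, and let $\epsilon_*>0$. For every sufficiently small tilt, there is a program of cost at most $\epsilon_*$ with the following property. For every admissible pair and input $v\in\ker P$ with $\|v\|_2\le V$ and $o\in\Omega$, the output is within Euclidean distance $\epsilon_*$ of $v+K\lambda(o)$.

*Proof:* **Step 1: a finite formula.** By Lemma 2, approximate each $\lambda_l$ on $X$, within $\epsilon_*/8$, by a finite sum of terms $I_{l,\varphi}(o,z,f)$. Replace the outer integrals, and the inner integrals defining $f$, by Riemann sums of mesh $\chi$.

Call a vector in $[-1,1]^M$ a *valid value* for $s_o(r)$ if it vanishes on $\mathcal R$ and agrees with $s_o(r)$ wherever $|h_i+rk_i|>\chi$. Since $\|z\|_2\ge c_1$ and $k_i\ne0$, the discontinuities and the uncertain nodes of each sum lie in $M$ slabs of width $O(\chi)$. Also, $I_{l,\varphi}$ is uniformly continuous for bounded $r$. We can thus fix $\chi$ so that the formula, evaluated with any valid values, is within $\epsilon_*/4$ of $\lambda_l(o)$ throughout $X$.

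With arbitrary values in $[-1,1]^M$, the formula is bounded by a constant $B$. Fix $n$ so that

$$2^M\big(B+\max_\Omega\|\lambda\|_\infty\big)/n\le\epsilon_*/4. \tag{9}$$

**Step 2: the program.** A *gate* $(\Phi,\theta)$ applies $\Phi$, then $\mathcal T_\theta$, then $\Phi^{-1}$. Its effect is

$$e\mapsto e-\Phi^{-1}\psi,\qquad\psi=\operatorname{clip}_\theta(h^*+\Phi e)_{\mathcal R^c}. \tag{10}$$

For small $\varrho,\epsilon>0$, put $\delta_j=\epsilon\varrho^{-2j}$ and $S_j(x)=I+\delta_j^{-1}\sum_{l\le5}x_lk_lu_l^T$, which is a product of shears. The program makes $n$ attempts to evaluate the formula. Attempt $j$ first erases $\mathcal V_1,\dots,\mathcal V_6$ and applies $\mathcal T_{\delta_j}$. Let $z=U^Te/\delta_j$ at that moment, so that $\|z\|_2\le\sqrt M$. For each term $I_{l,\varphi}(o,z,f)$, it then does the following.

(i) Erase $\mathcal V_6$.

(ii) For each node $x$ of the inner sum, with weight $c\ne0$, apply the gate with $\theta=|c|\varrho\delta_j$ and $\Phi=S_j(x)$, composed with the flip if $c>0$.

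(iii) For each node $x$ of the outer sum, with weight $c$, apply the gate with $\theta=\varrho^2\delta_j$ and

$$\Phi=S_j(x)\Big(I+\frac{ku_6^T}{\varrho\delta_j}\Big)\Big(I+\frac{c\,\epsilon^{2/3}}{n\theta}N_l\Big).$$

After the last attempt, the program erases $\mathcal V_1,\dots,\mathcal V_6$ and applies $(I+\epsilon^{-2/3}N'_7)(I+\epsilon^{-2/3}N'_8)$.

**Step 3: the gates return valid values.** We choose $\zeta$, then $\varrho$, then $\epsilon$ sufficiently small. The number of instructions does not depend on them. Constants in $O(\cdot)$ may depend on the formula, $n$ and $\zeta$, but not on $\varrho$, $\epsilon$ or the input.

By (10), between the gates of attempt $j$ we have

$$e=v+At+\sum_{l\le6}r_lk_l+d,\qquad\|t\|_2=O(\epsilon^{2/3}),\quad|r_l|=O(\varrho), \tag{11}$$

where $\|d\|_2$ is at most a constant times the cost so far, which is $O(\delta_j)$. Indeed, $N_l$ contributes to $At$, the other shears contribute to the $r_l$, and $\psi$ or its flip contributes to $d$. The erasers preserve this form.

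During the attempt, $U^Te=\delta_j(z+O(\varrho))$. Each gate in (ii) adds exactly $c\,u_6^T(\psi/\theta)$ to $u_6^Te/(\varrho\delta_j)$. Let $\hat f$ be the final value of this quantity. It changes by $O(\varrho)$ during (iii). Since $N_l$ annihilates every term of (11) except $d$, the last factor in (iii) moves $e$ by $O(\epsilon^{2/3}\varrho^{-2})$.

Thus $h^*+\Phi e$ equals $h+(x^Tz)k$ in (ii), and $h+(\hat f+x^Tz)k$ in (iii), up to an error

$$C'\zeta+O(\varrho+\epsilon^{2/3}\varrho^{-2}+\delta_n),$$

where $C'$ does not depend on $\zeta$. Our order of choices makes this error plus $\theta$ smaller than $\chi$. Every $\psi/\theta$ is then a valid value. Moreover, each gate in (iii) adds

$$\epsilon^{2/3}\,\frac cn\,u_l^T(\psi/\theta)+O(\theta) \tag{12}$$

to $a_l^Te$.

**Step 4: most attempts have $\|z\|_2\ge c_1$.** For $\mathcal Z\subseteq\mathcal R^c$, let $D_{\mathcal Z}=\min_t\|(h+At)_{\mathcal Z}\|_2$. These numbers depend only on the initial $h$. The intervals $[\varrho\delta_j,\delta_j/\varrho)$ are disjoint, so all but at most $2^M$ of them contain no $D_{\mathcal Z}$. Consider such a $j$.

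Just before $\mathcal T_{\delta_j}$, we have $e=v+At+d$, with $\|d\|_2=O(\varrho^2\delta_j)$ and $U^Te=0$. Let $\mathcal Z$ be the set of $i\notin\mathcal R$ with $|h_i^*+e_i|<\delta_j$. Then $D_{\mathcal Z}\le\sqrt M\delta_j+\|d\|_2<\delta_j/\varrho$, and therefore $D_{\mathcal Z}<\varrho\delta_j$. Outside $\mathcal Z$, the vector $\psi/\delta_j$ is ternary. It consequently lies within $O(\varrho)\le c_1/2$ of a subspace in (G4). Its norm is at least one, because $\|h_{\mathcal R^c}\|_\infty\ge\epsilon_0$. Hence $z=-U^T\psi/\delta_j$ has norm at least $c_1$.

**Step 5: the output.** By (12), after all attempts $a_l^Te=\epsilon^{2/3}\bar\lambda_l+O(\delta_n)$, where $\bar\lambda_l$ is the average of the $n$ evaluations. Step 4 and (9) give $|\bar\lambda_l-\lambda_l(o)|\le\epsilon_*/2$. Also $u_l^Te=O(\delta_n)$ for $l=7,8$. The last instructions therefore give $v+K\bar\lambda+o(1)$ as $\epsilon\to0$, uniformly in the input. The cost is $O(\delta_n)$, which also tends to zero. ∎

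*Lemma 4 (One Round):* There are $\gamma,\tau\in(0,\frac12]$, numbers $\Delta_1,\dots,\Delta_J\ge1$, a tilt and a program with the following property. For any admissible pair, of any amplitude, define the planned overshoot

$$m_\Theta=\frac1J\sum_{j=1}^J\Pi\big[\operatorname{clip}_\Theta(h^*/\Delta_j)_{\mathcal R^c}\big].$$

If the input satisfies $\|e-m_1\|_2\le\gamma$, then the output satisfies $\|e'-m_{1-\tau}\|_2\le(1-3\tau/2)\gamma$.

*Proof:* **Step 1: constants.** By (G1), there is $C_0\ge1$ such that

$$\|v\|_2\le C_0\|v_{\mathcal S^c}\|_\infty\qquad(v\in\ker P,\ |\mathcal S|\le M_r+2M_u). \tag{13}$$

By duality, for each such $\mathcal S$, every $w\in\ker P$ equals $\Pi c$ for some $c$ vanishing on $\mathcal S$. Enlarge $C_0$ so that we can take $\|c\|_1\le C_0\|w\|_2$. Put

$$\gamma=\frac1{2C_0},\qquad V=\sqrt M+2,\qquad\epsilon_0=\frac{\gamma}{12C_0\sqrt M}.$$

The program starts with $\Pi$, so we may assume that $e=v\in\ker P$. Call $(h^*,\mathcal R,v)$ a *state* if $w=v-m_1$ has norm at most $\gamma$. Every state has $\|v\|_2\le V-1$. Write $h=h^*+v$.

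Let $\mathcal P$ be the set of patterns $\operatorname{sgn}(K\lambda)$, $\lambda\in\mathbb R^2$, without zero entries. This set is symmetric. By (G2), for each $i$ it contains two patterns that differ only at $i$. Its convex hull therefore contains the unit $\ell_1$ ball. Choose $D$ and vectors $\lambda_\pi=-\lambda_{-\pi}$ with $2\le\pi_i(K\lambda_\pi)_i\le D$ for all $\pi\in\mathcal P$ and all $i$.

Let $J>1/\epsilon_0$ be a large integer, and put $\Delta_j=(V+2)(2D+2)^j$. In this proof, constants in $O(\cdot)$ depend only on $M$ and $C_0$.

**Step 2: estimating $w$.** Choose pairwise disjoint, finite, symmetric sets $\mathcal B_1,\dots,\mathcal B_J\subset\mathbb R\setminus\{0\}$, each with consecutive gaps at most $1/J$ and largest element above $\Delta_J+V$. Choose $\epsilon_1>0$ so that their $2\epsilon_1$-neighborhoods are disjoint. A *$j$-cell* specifies $\mathcal R$ and, for each $i\notin\mathcal R$, the interval of $\mathbb R\setminus\mathcal B_j$ that contains $h_i$.

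Let $(h^*,\mathcal R,v)$ and $(\hat h^*,\mathcal R,\hat v)$ be states in the same $j$-cell. Outside $\mathcal R$ and the two supports, $|v_i-\hat v_i|\le1/J$. So (13) gives $\|v-\hat v\|_2\le C_0/J$. For each $i\notin\mathcal R$, either $|h_i^*-\hat h_i^*|=O(1/J)$, or both entries exceed $\Delta_J$ in magnitude and have the same sign. Hence

$$\|w-\hat w\|_2=O(1/J). \tag{14}$$

**Step 3: the program.** In each $j$-cell that contains a state and meets $\Omega$, choose a representative state $(\hat h^*,\mathcal R,\hat v)$. Choose $c$, vanishing on $\mathcal R\cup\operatorname{supp}\hat h^*$, with $\Pi c=2\hat w$ and $\|c\|_1\le1$. Choose $\pi^1,\dots,\pi^J\in\mathcal P$ with average $c+O(1/J)$, which is possible because $|\mathcal P|\le2M$. Since $1/J<\epsilon_0$, no such cell is its own negative. We make opposite choices in opposite cells.

Define $\lambda^{j,p}=\Delta_j\lambda_{\pi^p}$ on the observations in the cell whose entries are all at least $\epsilon_1$ from $\mathcal B_j$. For fixed $j$, these sets are disjoint and closed. By Tietze's theorem and antisymmetrization, $\lambda^{j,p}$ extends to an odd continuous function on $\Omega$.

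Choose $\tau>0$ with $2\sqrt M\tau\le\min\{\epsilon_0,\epsilon_1\}$, and put $\theta=\tau/J^2$. For each $1\le j,p\le J$, run the program of Lemma 3 for $\lambda^{j,p}$ with $\epsilon_*=\theta/J$, then apply $\mathcal T_\theta$ and $\Pi$. One tilt serves all these programs. The total cost is at most $2\tau$. By (5), $v$ moves by at most $\min\{\epsilon_0,\epsilon_1\}$ during the round.

**Step 4: contraction.** Let $w'=e'-m_{1-\tau}$. Suppose first that $\|h_{\mathcal R^c}\|_\infty\le2\epsilon_0$. By (13), $\|v\|_2\le2C_0\epsilon_0$ and $\|h^*_{\mathcal R^c}\|_\infty\le4C_0\epsilon_0$, so $\|w\|_2\le\gamma/2$. Hence

$$\|w'\|_2\le\gamma/2+3\sqrt M\tau\le(1-3\tau/2)\gamma.$$

Otherwise the observation stays in $\Omega$. Call $j$ *good* if, for all $i\notin\mathcal R$, the initial $h_i$ is at least $2\epsilon_1$ from $\mathcal B_j$ and $|h_i^*|\notin(\Delta_j/2,(D+1)\Delta_j)$. These intervals are disjoint, so at most $2M$ indices $j$ are not good.

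For a good $j$, all $J$ steps use the $j$-cell of the initial state. Denote its vector by $c^j$. In step $p$, the threshold acts on a vector within $V+1$ of $h^*+\Delta_jK\lambda_{\pi^p}$. For $i\notin\mathcal R$, this gives

$$\psi_i=\begin{cases}\theta\pi_i^p,&|h_i^*|\le\Delta_j/2,\\ \theta\operatorname{sgn}h_i^*,&|h_i^*|\ge(D+1)\Delta_j.\end{cases}$$

In the second case the representative has $|\hat h_i^*+\hat v_i|>V$, so $\hat h^*_i\ne0$ and $c_i^j=0$. Let $\xi^j$ equal $\operatorname{sgn}h_i^*$ at those positions and zero elsewhere. The sum of the $J$ vectors $\psi$ is then $(\tau/J)(\xi^j+c^j+O(1/J))$, and $\Pi c^j=2w+O(1/J)$ by (14).

The other indices $j$, and the programs of Lemma 3, contribute $O(\tau/J)$ to (5). Thus

$$e'=v-\frac\tau J\sum_{j\text{ good}}\Pi\xi^j-2\tau w+O(\tau/J).$$

Directly from its definition,

$$m_{1-\tau}=m_1-\frac\tau J\sum_{j\text{ good}}\Pi\xi^j+O(\tau/J).$$

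Subtracting gives $w'=(1-2\tau)w+O(\tau/J)$. For $J$ large enough, depending only on $M$ and $C_0$, the last term has norm at most $\tau\gamma/2$. ∎

*Completion of the proof:* Apply Lemma 1 to the program of Lemma 4, with inputs $\|e\|_2\le\sqrt M+1$ and tolerance $\tau\gamma/4$. This gives $E$ and $\vartheta^0,\dots,\vartheta^{T-1}$. Put

$$W=(I-E)P^\dagger,\qquad\rho=1-\tau,\qquad\Theta_n=\frac{2\sqrt{M_s}\,\omega}{\gamma}\rho^n,\qquad\theta^{nT+j}=\Theta_n\vartheta^j.$$

After rescaling the $\vartheta^j$, this schedule has the stated form. Consider the bound

$$\|e^{nT}-m_{\Theta_n}\|_2\le\gamma\Theta_n. \tag{15}$$

It holds for $n=0$, because $e^0=-h^*$ and $\|m_\Theta\|_2\le\|h^*\|_2$.

By the Lipschitz property of (4), noise changes the output of $T$ layers by at most $C_1\sigma$, for a constant $C_1>0$. The recursion is positively homogeneous in $(h^*,e,n_p,\theta)$, and $m_\Theta$ is positively homogeneous in $(h^*,\Theta)$. Lemma 4 therefore carries (15) from $n$ to $n+1$ whenever $C_1\sigma\le\tau\gamma\Theta_n/4$. Let $n_\sigma\in\{0,1,\dots,\infty\}$ be the first index at which this inequality fails.

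Given $t$, take $n=\min\{\lfloor t/T\rfloor,n_\sigma\}$. Then (15) gives $\|e^{nT}\|_2\le(\sqrt M+1)\Theta_n$. By (4),

$$e^t=E^{t-nT}e^{nT}+(I-E^{t-nT})P^\dagger n_p-\sum_{i=nT}^{t-1}E^{t-1-i}\psi^i.$$

The powers of $E$ are bounded, $\|\psi^i\|_\infty\le\theta^i$, and $\sum_{i\ge nT}\theta^i=O(\Theta_n)$. Hence $\|e^t\|_2=O(\Theta_n+\sigma)$. Finally, either $\Theta_n=O(\omega\rho^{t/T})$ or $\Theta_n=O(\sigma)$. This proves (3) with $\alpha=T^{-1}\log(1/\rho)$. ∎

## Appendix C: Proof of Theorem 3

(a) Dividing $P$, $y$ and $\sigma$ by $\sqrt{\phi_+}$, we may assume that $\phi_+=1$. Put $\mathcal S=\mathcal R\cup\operatorname{supp}h^*$, $r(h)=\|Ph-y\|_2$, and

$$F_\theta(h)=\tfrac12r(h)^2+\theta\big(\|h_{\mathcal R^c}\|_1-\|h^*_{\mathcal R^c}\|_1\big).$$

We prove by induction that $(h,\theta,b)=(h^t,\theta^t,b_t)$ satisfies

$$\|h_{\mathcal S^c}\|_0\le q,\qquad F_\theta(h)\le2b^2. \tag{16}$$

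This holds at $t=0$, because $\|y\|_2\le2b_0$.

Assume (16), and write $e=h-h^*$ and $r=r(h)$. Since $\sigma\le b$, we have $\|e\|_2\le\sqrt\kappa(r+b)$. The bracket in $F_\theta$ is at least $\|h_{\mathcal S^c}\|_1-\sqrt{M_u}\|e\|_2$. Therefore

$$\tfrac12r^2+\theta\|h_{\mathcal S^c}\|_1\le3b^2+br. \tag{17}$$

In particular, $r\le(1+\sqrt7)b$, $r^2/2\le7b^2$ and $\|e\|_2\le5\sqrt\kappa\,b$. The last bound gives (3), so it remains to carry out the induction.

Suppose that the next iterate $h^+$ has at least $q$ nonzeros outside $\mathcal S$. Summing the threshold inequalities over $q$ of them gives $q\theta<\|h_{\mathcal S^c}\|_1+\sqrt q\,r$. With $B=\sqrt q\,\theta\ge4b$, (17) yields

$$B^2<3b^2+(b+B)r-\tfrac12r^2\le3b^2+\tfrac12(b+B)^2\le\tfrac{31}{32}B^2,$$

a contradiction. Hence $h^+$ meets the sparsity bound, and $h^+-h$ is $(M_s+2q)$-sparse.

The vector $h^+$ minimizes

$$Q(x)=F_\theta(x)+\tfrac12\|x-h\|_2^2-\tfrac12\|P(x-h)\|_2^2,$$

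and $F_\theta(h^+)\le Q(h^+)$ by sparsity. Evaluate $Q$ at $h-e/\kappa$, expand the quadratic part, and use convexity of the norm. This gives

$$F_\theta(h^+)\le\Big(1-\frac1\kappa\Big)F_\theta(h)+\frac{F_\theta(h^*)}\kappa-\frac1{2\kappa}\Big(\|Pe\|_2^2-\frac{\|e\|_2^2}\kappa\Big)\le\Big(2-\frac3{2\kappa}\Big)b^2.$$

Thus (16) holds for $(h^+,\theta,b)$, and $r(h^+)^2/2\le7b^2$. The ratio $\lambda=b_{t+1}/b_t$ satisfies $0\le1-\lambda\le\lambda/(6\kappa)$. Therefore

$$F_{\lambda\theta}(h^+)=\lambda F_\theta(h^+)+\tfrac12(1-\lambda)r(h^+)^2\le\Big(2\lambda-\frac{3\lambda}{2\kappa}+7(1-\lambda)\Big)b^2\le2\lambda^2b^2.$$

This completes the induction.

(b) Let $G$ be a standard Gaussian $l_p\times n$ matrix with $2\le n\le l_p$, and put $d=l_p-n+1$. For $x>0$, its extreme singular values satisfy

$$\Pr\{\sigma_{\max}>\sqrt{l_p}+\sqrt n+x\}\le e^{-x^2/2},\qquad\Pr\Big\{\sigma_{\min}\le\frac{xd}{e\sqrt{l_p}}\Big\}\le x^d,$$

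by [17, Theorem 9.26] and [18, Proposition A.3], respectively.

Take $q=16\cdot7200\,M_s$, $n=\min\{M,M_s+2q\}$ and $H=n\log(eM/n)$. For a large absolute constant $C_*$, the hypothesis gives $l_p\ge2n$ and $5H/l_p\le\log(eM_s/M_u)$. Apply the two bounds, with $x=\sqrt{2(H+l_p)}$ and $x=e^{-1-H/d}$ respectively, to the at most $e^H$ submatrices with $n$ columns. With probability at least $1-2e^{-l_p/2}$, we may take

$$\phi_+=12+4H/l_p,\qquad\phi_-=\tfrac14e^{-4-4H/l_p}.$$

Then $\kappa\le48e^4e^{5H/l_p}\le7200M_s/M_u$, so $q\ge16\kappa M_u$. Since $H=O(M_s\log(eM/M_s))$, both bounds on $\kappa$ follow. ∎

## References

[1] Y. Bai, W. Chen, B. Ai, Z. Zhong, and I. J. Wassell, "Prior information aided deep learning method for grant-free NOMA in mMTC," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, 2022.

[2] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," in *Proc. ICML*, 2010.

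[3] X. Chen, J. Liu, Z. Wang, and W. Yin, "Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds," in *Proc. NeurIPS*, 2018.

[4] J. Liu, X. Chen, Z. Wang, and W. Yin, "ALISTA: Analytic weights are as good as learned weights in LISTA," in *Proc. ICLR*, 2019.

[5] X. Chen, J. Liu, Z. Wang, and W. Yin, "Hyperparameter tuning is all you need for LISTA," in *Proc. NeurIPS*, 2021.

[6] "Age of information aided intelligent grant-free massive access for heterogeneous mMTC traffic," 2025, arXiv:2509.14503.

[7] B. Xin, Y. Wang, W. Gao, D. Wipf, and B. Wang, "Maximal sparsity with deep networks?" in *Proc. NeurIPS*, 2016.

[8] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, vol. 23, no. 2, 2013.

[9] M. J. Colbrook, V. Antun, and A. C. Hansen, "The difficulty of computing stable and accurate neural networks: On the barriers of deep learning and Smale's 18th problem," *Proc. Nat. Acad. Sci. USA*, vol. 119, no. 12, 2022.

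[10] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, no. 9, 2010.

[11] C. Herzet, C. Soussen, J. Idier, and R. Gribonval, "Exact recovery conditions for sparse representations with partial support information," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[12] W. Chen and Y. Li, "Recovery of signals under the high order RIP condition via prior support information," 2016, arXiv:1603.03464.

[13] H. Mansour and R. Saab, "Recovery analysis for weighted $\ell_1$-minimization using a null space property," 2014, arXiv:1412.1565.

[14] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, 1989.

[15] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," in *Proc. COLT*, 2020.

[16] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, no. 6, 2010.

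[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[18] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, 2011.
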